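# Lower bounds for adaptively tuned primal dual hybrid gradient algorithms with small average spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and He recently proposed primal dual hybrid gradient (PDHG) algorithms whose step sizes are tuned from the average eigenvalue of $A^TA$ instead of the largest one. We prove two limits on what such tuning can guarantee, both in exact arithmetic.

The first concerns a five-parameter prediction-correction scheme that contains the PDHG, the Chambolle–Pock algorithm and the adaptive algorithm. The parameters may follow any deterministic rule that backtracks only on the primal subproblem, respects bounds of size $\Lambda$, and takes net dual steps of at least $1/\Lambda$. For every such rule and every $N\ge2$, we construct a convex problem with $\|A\|=1$ and $\operatorname{rank}A=O(\log^2N\,\log(N\Lambda))$ on which every average of the first $N$ predictors has duality gap at least $1/(100N)$. Constant step sizes attain this order.

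The second concerns the $n\times n$ assignment problem with bounded costs and suitably bounded starting points. With the parameters of Xu and He's experiments, the adaptive algorithm needs $\Theta(n^3)$ iterations in the worst case to bring the $\ell_1$ infeasibility of its averaged predictor below $2$. The Chambolle–Pock algorithm needs $O(n^{3/2})$. The slow example uses a specially chosen starting point.

**Keywords:** saddle point problem, primal dual hybrid gradient algorithm, adaptive step size, lower complexity bound, assignment problem

## 1 Introduction

We consider the convex saddle point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y).\tag{1.1}$$

Here $\theta_1,\theta_2$ are finite convex functions, $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ are closed and convex, and $A\in\mathbb R^{m\times n}$. We write $\rho=\|A\|^2$ and $\rho_{\rm av}=\operatorname{Trace}(A^TA)/n$. On compact domains, accuracy is measured by

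$$\operatorname{Gap}(\hat x,\hat y)=\max_{y\in\mathcal Y}\Phi(\hat x,y)-\min_{x\in\mathcal X}\Phi(x,\hat y).$$

The PDHG alternates proximal steps in $x$ and $y$ with step sizes $1/r$ and $1/s$, and the Chambolle–Pock algorithm adds an extrapolation. If $rs\ge\rho$, the averages of the first $N$ Chambolle–Pock iterates satisfy [2, Theorem 1]

$$\Phi(\hat x,y)-\Phi(x,\hat y)\le\frac{r\|x-x^0\|^2+s\|y-y^0\|^2}{N}\qquad\forall\,(x,y)\in\mathcal X\times\mathcal Y.\tag{1.2}$$

Xu and He [11] replace the condition on $rs$ by a test along the current direction, initialize the step sizes from $\rho_{\rm av}$, and append a correction step. They prove convergence and report large speed-ups on random assignment problems, where $\rho_{\rm av}=2$ and $\rho=2n$. It is natural to ask whether their theorem can be strengthened to a rate better than (1.2), either for their tuning rule or for a cleverer one.

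Appending zero columns makes $\rho_{\rm av}$ arbitrarily small without changing the problem. A meaningful improvement must therefore involve the trace $n\rho_{\rm av}$. The classical $\Omega(\sqrt\rho/N)$ lower bounds [8, 10] do not exclude one, because their matrices have rank and trace growing linearly with $N$ when $\rho=1$.

Two facts suggest that an improvement could exist. First, Karmarkar, O'Carroll and Sidford [6, Theorem 1.5] reach the gap $O(\sqrt{n\rho_{\rm av}}\,N^{-3/2})$ with $N$ matrix-vector products, for differentiable composite terms on unit balls. Their method stores a growing low-rank model of $A$.

Second, tuning alone exploits low rank on linear problems. Take $\theta_1=0$, $\theta_2(y)=-b^Ty$ with $b$ in the range of $A$, and no constraints. In the notation of Section 2, the PDHG started at zero with $s_k=\|b-Ax^k\|^2$ and $r_k=\|A^T\tilde y^k\|^2$ is Craig's form of the conjugate gradient method [3]. It solves $Ax=b$ within $\operatorname{rank}A$ iterations. Sharp matrix-vector bounds for linear systems are given in [4].

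We show that this ability is lost on general convex problems.

- **No admissible tuning rule improves the order of (1.2), even at polylogarithmic rank** (Theorem 3.1). Admissible rules are defined in Section 2. They are deterministic, backtrack on one subproblem, and obey parameter bounds $\Lambda$ that enter the rank only through $\log\Lambda$. The rule of [11] is one of them.
- **The rule of [11] can be much slower than constant step sizes on the assignment problem itself** (Theorem 4.1). With its published parameters, and over bounded costs and starting points, its worst-case iteration count is of order $n^3$, against $O(n^{3/2})$ from (1.2).

The first proof uses a resisting oracle in the sense of Nemirovski and Yudin [9]. Its spectrum is inspired by finite precision Krylov theory. Greenbaum [5] related perturbed conjugate gradient recurrences to polynomials on tiny intervals around the eigenvalues. Musco, Musco and Sidford [7] showed that polylogarithmically many eigenvalues can force such polynomials to have degree $\Omega(\kappa^{1/5})$, where $\kappa$ is the condition number. In our setting there are no rounding errors, and the sharp exponent is needed. We let the convex function $\theta_1$ generate the perturbations, by means of three auxiliary coordinates from which it can read the iteration number. The example behind the second result is a zigzag of the kind known for steepest descent [1].

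Section 2 describes the algorithms. Section 3 proves the lower bound for admissible rules, Section 4 treats the assignment problem, and Section 5 concludes.

## 2 Preliminaries

### 2.1 A general prediction-correction scheme

Given $(x^k,y^k)$, the scheme computes

$$
\begin{aligned}
\tilde y^k&=\arg\max\{\Phi(x^k,y)-\tfrac{s_k}2\|y-y^k\|^2\mid y\in\mathcal Y\},\\
\tilde x^k&=\arg\min\{\Phi(x,\tilde y^k)+\tfrac{r_k}2\|x-x^k\|^2\mid x\in\mathcal X\},\\
x^{k+1}&=x^k+a_k(\tilde x^k-x^k),\\
y^{k+1}&=y^k+\beta_k(\tilde y^k-y^k)+\omega_kA(x^k-\tilde x^k).
\end{aligned}\tag{2.1}
$$

The choice $a_k=\beta_k=1$, $\omega_k=0$ gives the PDHG. The choice $a_k=\beta_k=1$, $\omega_k=1/s_{k+1}$ gives the Chambolle–Pock algorithm started at $(x^0,\tilde y^0)$. Other values of $\omega_k$ give other extrapolation factors.

A *tuning rule* knows $A,\mathcal X,\mathcal Y,\theta_2$ and the number $N$ of iterations. It learns about $\theta_1$ only through the primal subproblem. In iteration $k$ it first chooses $s_k$. It may then solve the primal subproblem for arbitrarily many trial values of $r_k$, after which it fixes $r_k,a_k,\beta_k,\omega_k$. Each choice is an arbitrary deterministic function of everything seen so far.

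Let $\Lambda\ge1$. The rule is *$\Lambda$-admissible* for the given data if, for every convex $\theta_1$, all trial and accepted values of $r_k$ lie in $[1/\Lambda,\Lambda]$ and

$$s_k\ge\frac1\Lambda,\qquad 0\le a_k\le\Lambda,\qquad|\beta_k|,|\omega_k|\le\Lambda,\qquad\frac1{s_{k+1}}+\frac{\beta_k-1}{s_k}\ge\frac1\Lambda.\tag{2.2}$$

The last expression is the net dual step size from $\tilde y^k$ to $\tilde y^{k+1}$. The condition on it reads $s_{k+1}\le\Lambda$ when $\beta_k=1$, and $\beta_k/s\ge1/\Lambda$ when $s_k\equiv s$. No relation between the step sizes and $\rho$ is required.

### 2.2 The adaptive algorithm of Xu and He

The adaptive DPHG [11, Algorithm 1] has positive constants $s,r_0,r_a,\underline r$ and uses $s_k\equiv s$. Put

$$\delta_x=x^k-\tilde x^k,\qquad\delta_y=y^k-\tilde y^k-\frac1sA\delta_x,\qquad t=\frac{\|A\delta_x\|^2}{sr_k\|\delta_x\|^2},$$

with $t=0$ if $\delta_x=0$. While $t>0.9$, the algorithm replaces $r_k$ by $1.2\,t\,r_k$ and recomputes $\tilde x^k$. It then applies (2.1) with $a_k=\alpha_kr_k/r_a$, $\beta_k=\alpha_k$ and $\omega_k=\alpha_k/s$, where

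$$\alpha_k=\frac{r_k\|\delta_x\|^2+s\|\delta_y\|^2+\delta_y^TA\delta_x}{(r_k^2/r_a)\|\delta_x\|^2+s\|\delta_y\|^2}.\tag{2.3}$$

If $\delta_x$ and $\delta_y$ both vanish, the iterate is a solution and we set $\alpha_k=1$. Finally, $r_{k+1}=\max\{2r_k/3,\underline r\}$ if $t\le0.5$ and $r_k>\underline r$. Otherwise $r_{k+1}=r_k$.

**Lemma 2.1.** *The adaptive DPHG satisfies $\min\{r_0,\underline r\}\le r_k\le\max\{r_0,1.2\rho/s\}$ and*

$$\tfrac12\min\{1,r_a/r_k\}\le\alpha_k\le\tfrac32\max\{1,r_a/r_k\}.\tag{2.4}$$

*If $(\hat x,\hat y)$ is the average of the first $N$ predictors with weights proportional to $\alpha_k$, then*

$$\Phi(\hat x,y)-\Phi(x,\hat y)\le\frac{r_a\|x-x^0\|^2+s\|y-y^0\|^2}{2\sum_{k<N}\alpha_k}\qquad\forall\,(x,y)\in\mathcal X\times\mathcal Y.\tag{2.5}$$

*Proof.* The bounds on $r_k$ follow from the update rule and $tr_k\le\rho/s$. An accepted step has $t\le1$, so $|\delta_y^TA\delta_x|\le\frac12(r_k\|\delta_x\|^2+s\|\delta_y\|^2)$. This gives (2.4).

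Let $w=(x,y)$, $H=\operatorname{diag}(r_aI,sI)$ and $d=(r_k\delta_x/r_a,\delta_y)$. The optimality conditions of the two subproblems give [11, Lemma 3.1]

$$\Phi(\tilde x^k,y)-\Phi(x,\tilde y^k)\le(\tilde w^k-w)^THd.$$

Since $w^{k+1}=w^k-\alpha_kd$ and $(w^k-\tilde w^k)^THd=\alpha_k\|d\|_H^2$, we have

$$2\alpha_k(\tilde w^k-w)^THd=\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2-\alpha_k^2\|d\|_H^2.$$

Summation and convexity yield (2.5). ∎

In [11], the constants $s,r_0,r_a,\underline r$ are constant multiples of products of powers of $\rho$ and the average spectra. If $m=n\ge2$ and $\rho=1$, then $1/n\le\rho_{\rm av}\le1$. Lemma 2.1 then shows that the adaptive DPHG is $\Lambda$-admissible with $\Lambda=n^{O(1)}$.

## 3 Lower bound for admissible tuning rules

### 3.1 An estimate for triangular matrices

A run of (2.1) will be encoded by a strictly lower triangular matrix. We first show that bounding its resolvent at a few points prevents the associated residual polynomial from decaying quickly. Put

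$$\varphi_i=\frac{(2i-1)\pi}{20N},\qquad\sigma_i=\sin\frac{\varphi_i}2,\qquad i=1,\dots,10N.$$

**Lemma 3.1.** *Let $N\ge2$ and $B\ge1$. There are an index $i_0\ge1$ and a set $\Sigma\subset(0,1]$, with $|\Sigma|\le20N$ and $i_0+|\Sigma|=O(\log^2N\,\log(NB))$, that have the following property. Let $C\in\mathbb R^{N\times N}$ be strictly lower triangular, $R(\sigma)=(I+\sigma^2C)^{-1}$, and $g,h\in\mathbb R^N$. If*

$$\|C\|,\ \|g\|,\ \|h\|\le B\qquad\text{and}\qquad\|R(\sigma)\|\le B\quad\forall\,\sigma\in\Sigma,$$

*then $P(\sigma)=1-\sigma^2h^TR(\sigma)g$ satisfies $\sum_{i\le i_0}P(\sigma_i)^2\ge1/8$.*

*Proof.* Set

$$\Gamma=40NB^2,\qquad K=\lceil\log_2(100NB^2\Gamma)\rceil,\qquad T=K\lceil\log_2N\rceil,\qquad T_j=2^jT.$$

Let $J\ge0$ be the least integer with $T_J\ge N$, so that $J\le\lceil\log_2N\rceil$. We substitute $\sigma=|\sin(\varphi/2)|$ with $|\varphi|\le\pi$. A polynomial in $\sigma^2$ then becomes an even trigonometric polynomial of the same degree.

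For $0\le j<J$, the *$j$-th grid* consists of the $10T_j$ multiples of $2\pi/(10T_j)$ in $(-\pi,\pi]$. Let $\Sigma$ collect, over all $j<J$, the nonzero values of $\sigma$ at the points of the $j$-th grid with $|\varphi|\le2^{1-j}\pi$. Then $|\Sigma|\le(20T+1)J$, and also $|\Sigma|\le\sum_{j<J}10T_j\le20N$. Let $i_0$ be the number of indices with $\varphi_i\le2^{-J}\pi$. Then $1\le i_0\le10T$.

*Step 1: a localizing factor.* The normalized Fejér kernel

$$\psi_q(\varphi)=\Big(\frac{\sin(q\varphi/2)}{q\sin(\varphi/2)}\Big)^2$$

has degree $q-1$. It satisfies $\psi_q(0)=1$ and $0\le\psi_q(\varphi)\le\min\{1,(\pi/(q\varphi))^2\}$ for $|\varphi|\le\pi$. For $j\le J$, define

$$\chi_j=\prod_{0\le l<j}\big(\psi_{2^{l+3}}\big)^{K2^{j-l-1}}.$$

Its degree is at most $4jK2^j\le4T_j$. Moreover $\chi_j(0)=1$, $0\le\chi_j\le1$, and

$$\chi_j(\varphi)\le2^{-K2^{j-l}}\qquad\text{if }0\le l<j\text{ and }2^{-l-2}\pi\le|\varphi|\le\pi.\tag{3.1}$$

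*Step 2: bounds on diagonal blocks.* For an interval $\mathcal I$ of indices, let $C_{\mathcal I}$ and $R_{\mathcal I}$ be the corresponding diagonal blocks. Triangularity gives $R_{\mathcal I}=(I+\sigma^2C_{\mathcal I})^{-1}$, which has degree less than $|\mathcal I|$ in $\sigma^2$. We claim that for $j<J$ and $|\varphi|\le2^{-j}\pi$,

$$\|R_{\mathcal I}\|\le10NB\qquad\text{if }|\mathcal I|\le T_j,\tag{3.2}$$

$$\|R_{\mathcal I}\|\le\Gamma^\nu\qquad\text{if }|\mathcal I|\le\nu T_j,\quad\nu=1,2,\dots\tag{3.3}$$

For each $j$, (3.2) implies (3.3). Indeed, split $\mathcal I$ into at most $\nu$ intervals of length at most $T_j$. Write $I+\sigma^2C_{\mathcal I}=E+E'$, with $E$ block diagonal and $E'$ strictly block lower triangular. Then $\|E^{-1}\|\le10NB$ and $\|E'\|\le2B$. Hence $R_{\mathcal I}=\sum_{i<\nu}(-E^{-1}E')^iE^{-1}$ has norm at most $\nu(20NB^2)^\nu\le\Gamma^\nu$.

We prove (3.2) by induction on $j$. Fix $|\bar\varphi|\le2^{-j}\pi$ and consider the matrix trigonometric polynomial $F(\varphi)=\chi_j(\varphi-\bar\varphi)R_{\mathcal I}$, whose degree is less than $5T_j$. Let $\varphi$ be a point of the $j$-th grid.

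- If $|\varphi|\le2^{1-j}\pi$, then $\sigma\in\Sigma\cup\{0\}$, so $\|F(\varphi)\|\le B$. For $j\le1$ this covers the whole grid.
- Otherwise $2^{-l-1}\pi<|\varphi|\le2^{-l}\pi$ for some $0\le l\le j-2$. The distance from $\varphi$ to $\bar\varphi$ on the circle is at least $2^{-l-2}\pi$. By (3.1), and by (3.3) at level $l$, we get $\|F(\varphi)\|\le(2^{-K}\Gamma)^{2^{j-l}}\le1$.

The polynomial $F$ has fewer than $10T_j$ Fourier coefficients. Each equals its discrete counterpart on the grid and so has norm at most $B$. Thus $\|F(\bar\varphi)\|\le10T_jB\le10NB$, which is (3.2).

*Step 3: interpolation.* The product $\chi_JP$ is a polynomial in $\cos\varphi$ of degree less than $10N$, because $\chi_0=1$, and $T_J<2N$ when $J\ge1$. It equals $1$ at $\varphi=0$. Lagrange interpolation at the Chebyshev nodes $\cos\varphi_i$ gives

$$1=\sum_{i=1}^{10N}(-1)^{i-1}c_i\,\chi_J(\varphi_i)P(\sigma_i),\qquad 0<c_i=\frac{\cot(\varphi_i/2)}{10N}\le\frac4{\pi(2i-1)}.$$

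If $i>i_0$, then $2^{-l-1}\pi<\varphi_i\le2^{-l}\pi$ for some $l<J$. With $\nu=2^{J-l}$, the estimates (3.1) and (3.3) give

$$|\chi_J(\varphi_i)P(\sigma_i)|\le2B^2\Gamma^\nu2^{-K\nu}\le\frac1{50N}.$$

These terms contribute less than $1/2$ in total. Therefore $\sum_{i\le i_0}c_i|P(\sigma_i)|\ge1/2$. Since $\sum_ic_i^2\le2$, the Cauchy–Schwarz inequality completes the proof. ∎

### 3.2 Construction of the hard problem

Fix $N\ge2$ and $\Lambda\ge1$, and set

$$\varepsilon=\frac1{1000N^3\Lambda^7},\qquad B=\varepsilon^{-19}.$$

Take $i_0$ and $\Sigma$ from Lemma 3.1. Let $D$ be the diagonal matrix with the following entries:

- one *signal coordinate* with entry $\sigma_i$ for each $i\le i_0$;
- one *block* of three coordinates with entry $\sigma$ for each $\sigma\in\Sigma\cup\{\varepsilon^9,1\}$.

Let $b$ equal $1/(30N)$ on the signal coordinates and $0$ on the blocks. Let $\mathcal B$ be the Euclidean unit ball in the space on which $D$ acts, and let $\Pi$ be the projection onto $\mathcal B$. The variables are

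$$x=(u,p)\in\mathcal X=\mathcal B\times[-1,1]^2,\qquad y=(z,\xi)\in\mathcal Y=\mathcal B\times[-1,1].$$

We take $Ax=(Du,\varepsilon p_2)$ and $\theta_2(y)=-b^Tz-\varepsilon\xi$. Thus $\rho=1$ and

$$\Phi(x,y)=\theta_1(u,p)+z^T(b-Du)+\varepsilon\xi(1-p_2).\tag{3.4}$$

Fix a $\Lambda$-admissible rule and start it at zero. We build $\theta_1$ from one piece per iteration. Once $\tilde y^k=(\tilde z^k,\tilde\xi^k)$ is known, define a direction and a segment in the plane by

$$d^k=(\varepsilon^2,\varepsilon\tilde\xi^k)-\varepsilon p^k,\qquad S_k=\Big\{p^k+\frac{d^k}{r+\varepsilon}\ \Big|\ \frac1\Lambda\le r\le\Lambda\Big\}.$$

Next choose a vector $e^k$ that vanishes on the signal coordinates. In each block, let it have length $\varepsilon^8$ and be orthogonal to the components of $u^k$ and $z^k$ in that block. This is possible because blocks have dimension three. Note that $\|e^k\|\le\varepsilon^8\sqrt{20N+2}\le\varepsilon^7/4$. Put

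$$f_k(u,p)=\frac\varepsilon2\big(\|p\|^2-\operatorname{dist}(p,S_k)^2\big)-\varepsilon^2p_1+(e^k)^Tu.$$

The first term equals $\varepsilon\max_{q\in S_k}(q^Tp-\frac12\|q\|^2)$. It is therefore convex, and its gradient at $p\in S_k$ is $\varepsilon p$. In iteration $k$, we answer every primal trial with parameter $r$ by

$$\Big(\Pi\big(u^k+(D\tilde z^k-e^k)/r\big),\ \ p^k+\frac{d^k}{r+\varepsilon}\Big).\tag{3.5}$$

The directions $d^k$ turn steadily to the left, which keeps the segments $S_k$ apart. This allows a single convex function to produce all these answers.

**Lemma 3.2.** *For $\theta_1=\max_{k<N}f_k$, the point (3.5) is the exact solution of the primal subproblem for all $k<N$ and $r\in[1/\Lambda,\Lambda]$. Moreover, $|\theta_1|\le\varepsilon$ on $\mathcal X$.*

*Proof.* Let $W=4N^2\Lambda^4$, so that $W\varepsilon\le1/2$. We show by induction on $k$ that the answers in iterations $0,\dots,k$ are exact for $\max_{j\le k}f_j$, and that $S_0,\dots,S_k$ and $p^0,\dots,p^{k+1}$ lie in the disc of radius $W\varepsilon^2$ about zero. By the induction hypothesis, all parameters up to and including $s_k$ come from a genuine run. They therefore satisfy (2.2).

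As long as the constraint on $\xi$ is inactive, we have $\tilde\xi^0=\varepsilon/s_0$ and, for $j<k$,

$$\tilde\xi^{j+1}-\tilde\xi^j=\varepsilon\Big[\frac{1-p_2^{j+1}}{s_{j+1}}+\frac{(\beta_j-1)(1-p_2^j)}{s_j}+\omega_j(p_2^j-\tilde p_2^j)\Big].$$

Without the terms involving $p$, the bracket lies in $[1/\Lambda,\Lambda^2]$. Those terms have total size at most $5\Lambda^2\varepsilon\le1/(2\Lambda)$. Hence

$$\tilde\xi^{j+1}-\tilde\xi^j\ge\frac\varepsilon{2\Lambda}\quad(j<k),\qquad0<\tilde\xi^j\le2N\Lambda^2\varepsilon\quad(j\le k).\tag{3.6}$$

In particular, the constraint on $\xi$ stays inactive.

It follows that $\|d^j\|\le4N\Lambda^2\varepsilon^2$ for $j\le k$. Each difference $p^{j+1}-p^j$ is a multiple of $d^j$ with a factor in $[0,\Lambda^2]$. So $S_k$ lies in the stated disc, and so does $p^{k+1}$ for any admissible $r_k$ and $a_k$.

We now separate the segments. We have $d_1^j\ge\varepsilon^2/2$, and the slope $\lambda_j=d_2^j/d_1^j$ satisfies

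$$|\lambda_j-\tilde\xi^j/\varepsilon|\le2W\varepsilon(1+2N\Lambda^2)\le\frac1{8\Lambda}.$$

By (3.6), $\lambda_{j+1}-\lambda_j\ge1/(4\Lambda)$ and $|\lambda_j|\le3N\Lambda^2$. For $j<k$, consider the affine function

$$p\mapsto(p_2-p_2^j)-\lambda_j(p_1-p_1^j).$$

It vanishes at $p^j$ and on $S_j$, and it does not decrease along $d^j,\dots,d^{k-1}$. On $S_k$ it is therefore at least

$$\frac{d_1^k(\lambda_k-\lambda_j)}{\Lambda+\varepsilon}\ge\frac{\varepsilon^2}{16\Lambda^2}.$$

Its gradient has norm at most $4N\Lambda^2$. Thus $\operatorname{dist}(S_j,S_k)\ge\varepsilon^2/(64N\Lambda^4)\ge\varepsilon^3$, and the same bound holds for all earlier pairs.

For distinct $i,j\le k$, $u\in\mathcal B$ and $p\in S_i$, we conclude that

$$f_i(u,p)-f_j(u,p)\ge\tfrac12\varepsilon^7-\|e^i\|-\|e^j\|\ge0.$$

If $\theta_1$ is replaced by $f_i$, the optimality conditions show that (3.5) solves the subproblem of iteration $i$. The function $\max_{j\le k}f_j$ dominates $f_i$ and agrees with it at that point, so it gives the same solution. This completes the induction.

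Finally, every $S_k$ lies in the disc of radius $\varepsilon$. Hence $|f_k|\le2\varepsilon^2+\varepsilon^2+\varepsilon^7\le\varepsilon$ on $\mathcal X$. ∎

### 3.3 Complexity analysis

Consider the run on this problem, and put $v^k=D\tilde z^k-e^k$. The projection $\Pi$ multiplies its argument by a scalar. So there are $\kappa_k,\kappa_k'\in(0,1]$ with

$$
\begin{aligned}
\tilde z^k&=\kappa_k\big(z^k+(b-Du^k)/s_k\big),&z^{k+1}&=z^k+\beta_k(\tilde z^k-z^k)+\omega_kD(u^k-\tilde u^k),\\
\tilde u^k&=\kappa_k'\big(u^k+v^k/r_k\big),&u^{k+1}&=u^k+a_k(\tilde u^k-u^k).
\end{aligned}\tag{3.7}
$$

We freeze all scalars at the values they take in this run. Unrolling (3.7) expresses $\tilde u^k$ and $u^{k+1}$ as linear combinations of $v^0,\dots,v^k$. It also gives

$$\tilde z^k=g_kb-D\sum_{j<k}C_{kj}v^j,\qquad0\le k<N,$$

for some $g\in\mathbb R^N$ and some strictly lower triangular $C$.

Fix a coordinate at which $D$ has the entry $\sigma$ and $b$ has the entry $b_*$. Collect the $N$ values of $v^k$ and $e^k$ at that coordinate into columns $\mathbf v$ and $\mathbf e$. Then

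$$\mathbf v=R(\sigma)(\sigma b_*g-\mathbf e),\qquad R(\sigma)=(I+\sigma^2C)^{-1}.\tag{3.8}$$

Let $\mathcal O_N$ be the convex hull of the predictors $\tilde x^0,\dots,\tilde x^{N-1}$ and of those iterates $x^0,\dots,x^N$ that belong to $\mathcal X$.

**Lemma 3.3.** *We have $\|C\|\le B$, $\|g\|\le B$, and $\|R(\sigma)\|\le B$ for all $\sigma\in\Sigma$. Every $(\hat u,\hat p)\in\mathcal O_N$ has a representation $\hat u=\sum_{j<N}h_jv^j$ with $\|h\|\le B$.*

*Proof.* Fix a block with entry $\sigma$. We compare it with a *model*, namely the recursion (3.7) for vectors in $\mathbb R^N$ with the same scalars, with $D=\sigma I$ and $b=0$, and with $e^k$ equal to $\varepsilon^8$ times the $k$-th unit vector.

The Gram matrix of $(u^k,z^k)$ is the same in the block and in the model. This is clear for $k=0$. If it holds for $k$, the Gram matrices of $(u^k,z^k,e^k)$ also agree, because in both settings $e^k$ has length $\varepsilon^8$ and is orthogonal to the other two vectors. The vectors $\tilde z^k,\tilde u^k,u^{k+1},z^{k+1}$ are the same linear combinations of these three in both settings. This proves the claim, and shows that all these vectors have the same norms in the block and in the model.

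By (3.8), the model vector $\sigma\tilde z^k=v^k+e^k$ is the $k$-th row of $\varepsilon^8(I-R(\sigma))$. Since $\|\tilde z^k\|\le1$ in the block,

$$\|R(\sigma)-I\|\le\sigma\sqrt N\,\varepsilon^{-8}.$$

This proves the bound on $\Sigma$. For $\sigma=\varepsilon^9$ the right-hand side is at most $1/2$. Therefore $\|R(\varepsilon^9)^{-1}\|\le2$ and $\varepsilon^{18}\|C\|=\|R(\varepsilon^9)^{-1}-I\|\le1$.

On the first signal coordinate, the values of $\tilde z^k$ form the column $R(\sigma_1)g/(30N)$. Its entries lie in $[-1,1]$, so $\|g\|\le30N^{3/2}(1+\|C\|)\le B$.

Finally, let $\sum_jh_jv^j$ be the unrolled expression for a vector $\tilde u^k$ or $u^k$ that lies in $\mathcal B$. In the model with $\sigma=\varepsilon^9$ its norm is $\varepsilon^8\|R(\varepsilon^9)^Th\|$, and this is at most $1$. Thus $\|h\|\le2\varepsilon^{-8}\le B$. The bound is preserved by convex combinations. ∎

We can now state the first main result.

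**Theorem 3.1.** *Let $N\ge2$ and $\Lambda\ge1$. There is an integer $n_0=O(\log^2N\,\log(N\Lambda))$ such that, for all $m,n\ge n_0$, there exist*

- *a matrix $A\in\mathbb R^{m\times n}$ with $\rho=1$ and $\operatorname{Trace}(A^TA)\le\operatorname{rank}A\le n_0$,*
- *compact convex sets $\mathcal X,\mathcal Y$ that contain zero and lie within distance $2$ of it,*
- *a linear function $\theta_2$,*

*with the following property. For every $\Lambda$-admissible tuning rule there is a convex function $\theta_1$ for which the scheme (2.1), started at zero and executed exactly, satisfies*

$$\operatorname{Gap}(\hat x,\hat y)\ge\frac1{100N}\qquad\forall\,\hat x\in\mathcal O_N,\ \hat y\in\mathcal Y.$$

*Proof.* Use the problem of Section 3.2, whose dimensions are at most $n_0=i_0+3(|\Sigma|+2)+2$. For larger $m$ and $n$, add zero rows and columns to $A$ and fix the additional variables at zero.

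Let $\hat x=(\hat u,\hat p)\in\mathcal O_N$, and take $h$ from Lemma 3.3. By (3.8), the $i$-th signal coordinate of $b-D\hat u$ equals

$$\frac{1-\sigma_i^2h^TR(\sigma_i)g}{30N}.$$

Lemmas 3.1 and 3.3 give $\|b-D\hat u\|\ge1/(30\sqrt8\,N)\ge1/(85N)$.

Since $\sigma_i\ge(2i-1)/(20N)$, the vector $u^*=D^{-1}b$ satisfies $\|u^*\|^2\le\frac49\sum_{i\ge1}(2i-1)^{-2}<1$. By (3.4) and Lemma 3.2,

$$\max_{y\in\mathcal Y}\Phi(\hat x,y)\ge\|b-D\hat u\|-\varepsilon,\qquad\min_{x\in\mathcal X}\Phi(x,\hat y)\le\Phi((u^*,0),\hat y)\le2\varepsilon.$$

The gap is therefore at least $1/(85N)-3\varepsilon\ge1/(100N)$. ∎

**Remark 1.** The bound is sharp up to a constant factor. The Chambolle–Pock algorithm with $r=s=1$ is admissible, and by (1.2) its averages have gap at most $11/N$ on these problems.

**Remark 2.** Suppose that $\log\Lambda=N^{o(1)}$. Then the rank is $N^{o(1)}$, so admissible rules cannot guarantee a gap $O(\sqrt{n\rho_{\rm av}}\,N^{-1-\eta})$ for any fixed $\eta>0$. The same holds with any Schatten norm of $A$ in place of $\sqrt{n\rho_{\rm av}}$.

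**Remark 3.** By Section 2.2, the theorem applies to the adaptive DPHG whenever $m=n$ exceeds a sufficiently large constant multiple of $\log^3N$. Exchanging the two players gives the same conclusion for the adaptive PDHG of [11, Algorithm 2].

## 4 Worst case on the assignment problem

### 4.1 Saddle point formulation and upper bound

From now on $n\ge20$ denotes the number of jobs. The matrix $A$ maps $x\in\mathbb R^{n\times n}$ to its row and column sums, so $\rho=2n$ and $\rho_{\rm av}=2$. With $\mathbf 1$ the vector of ones, the problem is

$$\Phi(x,y)=-c^Tx-y^T(Ax-\mathbf 1),\qquad\mathcal X=[0,1]^{n\times n},\qquad\mathcal Y=\mathbb R^{2n}.$$

We run the adaptive DPHG with the parameters used in the experiments of [11]:

$$s=n,\qquad r_0=3/n,\qquad r_a=10/n,\qquad\underline r=r_a/\sqrt n.\tag{4.1}$$

The costs and starting points range over

$$0\le c_{il}\le3,\qquad x^0\in\mathcal X,\qquad\|x^0\|^2\le2n,\qquad\|y^0\|_\infty\le1.\tag{4.2}$$

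**Lemma 4.1.** *Assume (4.2), and let $x^*$ be an optimal assignment. With the parameters (4.1), the average $\hat x$ of Lemma 2.1 satisfies*

$$\max\{\|A\hat x-\mathbf 1\|_1,\ c^Tx^*-c^T\hat x\}\le13n^3/N.$$

*For the Chambolle–Pock algorithm with $r=s=2\sqrt n$, the same quantity is at most $106n^{3/2}/N$.*

*Proof.* Linear programming duality gives $y^*$ with $c+A^Ty^*\le0$ and with equality on the support of $x^*$. These relations force any two row multipliers to differ by at most $3$. After adding a constant to the row multipliers and subtracting it from the column multipliers, we may assume $\|y^*\|_\infty\le3$.

We have $\Phi(\hat x,y^*)\ge-c^Tx^*=\Phi(x^*,\hat y)$. So $\Phi(\hat x,y)-\Phi(x^*,\hat y)$ is at least $\|A\hat x-\mathbf 1\|_1$ for $y=y^*-\operatorname{sign}(A\hat x-\mathbf 1)$. For $y=0$ it equals $c^Tx^*-c^T\hat x$. In both cases $\|y-y^0\|^2\le50n$. Also $\|x^*-x^0\|^2\le3n$, since both points are nonnegative.

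Lemma 2.1 gives $r_k\le2.4$ and $\alpha_k\ge2/n$. The two claims now follow from (2.5) and (1.2). ∎

### 4.2 A matching example

The bound $\alpha_k\ge2/n$ looks pessimistic, because the algorithm is designed to decrease $r_k$ whenever it can. In the following example, a small oscillation keeps $r_k$ large and $\alpha_k$ of order $1/n$ while the multipliers travel a long way.

**Lemma 4.2.** *Let $j$ be an integer with $1\le j\le n/6$. There are costs in $\{1,2,3\}$ and a starting point satisfying (4.2) with the following property. Under (4.1), every convex combination $\hat x$ of the points $x^k,\tilde x^k$ with $k\le n^3/(250j)$ has $\|A\hat x-\mathbf 1\|_1\ge2j$.*

*Proof.* Let $q$ be the largest odd integer not exceeding $n/(2j)$, and put $\ell=n-jq$. Then $q\ge3$, $q\ge0.3n/j$ and $\ell\ge n/2\ge10$.

*The instance.* Place $j$ squares of order $q$ and a last square of order $\ell$ along the diagonal of the $n\times n$ array. In each square of order $q$, mark two rectangles that share no row or column. Their sizes are $\frac{q+1}2\times\frac{q-1}2$ and $\frac{q-1}2\times\frac{q+1}2$. Define $c$, $\bar x$ and $v$ as follows.

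| Position | $c$ | $\bar x$ | $v$ |
|---|---|---|---|
| marked rectangles | $2$ | $2/q$ | $0$ |
| diagonal of the last square | $3$ | $1$ | $0$ |
| rest of the last square | $1$ | $0$ | $1$ |
| all other entries | $1$ | $0$ | $0$ |

Let $g=\mathbf 1-A\bar x$. Its entries are $\pm1/q$ on the rows and columns of the first $j$ squares, and $0$ elsewhere. The rows and the columns of a marked rectangle carry opposite signs, so $A^Tg$ vanishes on the marked rectangles. The vector $Av$ equals $\ell-1$ on the rows and columns of the last square, and $0$ elsewhere. Thus $g$ and $Av$ have disjoint supports, and

$$\|g\|_1=2j,\qquad\|g\|^2=2j/q,\qquad\|v\|^2=\ell(\ell-1),\qquad\|Av\|^2=2(\ell-1)\|v\|^2.$$

Define $\bar r$, $Q$ and $\delta>0$ by

$$\bar r=\frac{2.4(\ell-1)}n,\qquad Q=\frac{\bar r}{r_a}=0.24(\ell-1)>2,\qquad\bar r\delta^2\|v\|^2=\Big(1-\frac2Q\Big)\frac{\|g\|^2}s.$$

Since $\|g\|^2\le n/9\le2\ell/9$, we have $\delta^2\le1/(10(\ell-1)^2)$, and hence $\delta\le1/28$. Start from $x^0=\bar x+\delta v$ and $y^0=-\mathbf 1$. Then $\|x^0\|^2\le2j+\ell+1\le2n$, so (4.2) holds.

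We show by induction that, for $k\le Qnq/8$, the accepted parameter is $r_k=\bar r$ and

$$x^k=\bar x+(-1)^k\delta v,\qquad y^k=-\mathbf 1+\frac{2k}{Qs}\,g,\qquad\tilde x^k=\bar x.\tag{4.3}$$

*The prediction step.* Suppose the first two identities hold for $k$. Then $\tilde y^k=y^k+(g-(-1)^k\delta Av)/s$, and entrywise

$$c+A^T\tilde y^k=(c-2)+\frac{1+2k/Q}n\,A^Tg-\frac{(-1)^k\delta}n\,A^TAv.$$

This vanishes on the marked rectangles. Elsewhere, the last two terms have total modulus at most $\frac12+\frac2{nq}+2\delta<\frac23$. So $c+A^T\tilde y^k$ is at least $1/3$ where $c=3$, and at most $-1/3$ where $c=1$.

The predictor is the projection of $x^k+(c+A^T\tilde y^k)/r$ onto $\mathcal X$. Since $\delta<1/7.2$, it equals $\bar x$ for every $0<r\le2.4$.

*The tuning step.* The test ratio is $t=2(\ell-1)/(nr)$. At $r=r_0$ it exceeds $0.9$, and one backtracking step produces $r=\bar r$. At $r=\bar r$ it equals $5/6$, which triggers neither an increase nor a decrease.

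*The correction step.* We have $\delta_x=(-1)^k\delta v$ and $\delta_y=-g/s$, so $\delta_y^TA\delta_x=0$. By (2.3) and the choice of $\delta$,

$$\alpha_k=\frac{(1-2/Q)+1}{Q(1-2/Q)+1}=\frac2Q.$$

Therefore $x^{k+1}=x^k-2\delta_x$ and $y^{k+1}=y^k+2g/(Qs)$. This completes the induction.

Finally, $\ell-1\ge0.45n$ gives $Qnq/8=0.03(\ell-1)nq\ge n^3/(250j)$. By (4.3), the point $\hat x$ has the form $\bar x+\eta v$. Hence $\|A\hat x-\mathbf 1\|_1=\|g\|_1+|\eta|\,\|Av\|_1\ge2j$. ∎

The two lemmas give the second main result.

**Theorem 4.1.** *Let $n\ge20$, and let $j$ be an integer with $1\le j\le n/6$. Consider the worst case, over the data (4.2), of the number of iterations needed for the averaged primal point to satisfy $\|A\hat x-\mathbf 1\|_1<2j$. This number is $\Theta(n^3/j)$ for the adaptive DPHG with the parameters (4.1). It is $O(n^{3/2}/j)$ for the Chambolle–Pock algorithm with $r=s=2\sqrt n$.*

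**Remark 4.** The difference is not explained by the ratio of the step sizes alone. With the same $s=n$ and with $r=2$, the estimate (1.2) gives $O(n^2/j)$ iterations for the Chambolle–Pock algorithm. With the Chambolle–Pock parameters used as the benchmark in [11], it gives $O(n^{5/2}/j)$.

## 5 Conclusions

For admissible tuning rules with polynomially bounded parameters, the order $\sqrt\rho/N$ cannot be improved even when $A$ has only $O(\log^3N)$ nonzero singular values. In particular, the convergence theorems of [11] cannot be strengthened to a polynomially faster worst-case rate in terms of the trace. On the assignment problem, the published rule has a worst case of order $n^3$ iterations over the data (4.2), which is the square of the bound for balanced constant step sizes.

These results do not conflict with the experiments in [11], which use random costs and the uniform starting point. We do not know whether the order $n^3$ also occurs from that starting point. Theorem 3.1 does not cover randomized rules, line searches that repeat both subproblems, or restarts from averaged points. It also leaves open the smallest rank at which the lower bound holds.

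## References

[1] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.* 11 (1959), 1–16.

[2] A. Chambolle and T. Pock, On the ergodic convergence rates of a first-order primal-dual algorithm, *Math. Program.* 159 (2016), 253–287.

[3] E. J. Craig, The N-step iteration procedures, *J. Math. and Phys.* 34 (1955), 64–73.

[4] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[5] A. Greenbaum, Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences, *Linear Algebra Appl.* 113 (1989), 7–63.

[6] I. Karmarkar, L. O'Carroll and A. Sidford, Solving zero-sum games with fewer matrix-vector products, arXiv:2509.04426, 2025.

[7] C. Musco, C. Musco and A. Sidford, Stability of the Lanczos method for matrix function approximation, *Proc. SODA*, 2018; arXiv:1708.07788.

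[8] A. S. Nemirovski, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992), 153–175.

[9] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[10] Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.* 185 (2021), 1–35.

[11] S. Xu and B. He, Adaptive primal dual hybrid gradient algorithms based on average spectrum for saddle point problems, arXiv:2603.00644, 2026.
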